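\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\setX}{\mathbb X}
\newcommand{\setS}{\mathbb X^*}
\newcommand{\NN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\smallskip\noindent\textit{\underline{Step #1:} #2}}

\begin{document}

\title{A Sharp Threshold for Solving Non-monotone Variational Inequality Problems via Proximal Gradient on Smooth Gap Functions}
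\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when a local error bound makes a non-monotone variational inequality problem (VIP) locally solvable at a linear rate independent of the dimension $d$. The answer involves the condition number $\chi$ of the error bound and a number $\tau$ that measures the asymmetry of the feasible set near the solution. If $\tau\le(8\chi)^{-2}$, the proximal gradient (PG) method contracts the smooth gap function by the factor $1-1/(80\chi^2)$ per step. This holds for any continuously differentiable mapping and any closed convex set, with no Minty solution, Lipschitz gradient or compactness. The threshold is sharp up to an absolute constant $C$: there are affine problems with $\tau\le C\chi^{-2}$ on which every method, even a randomized one, needs $2^{d-4}$ projections per digit of accuracy. If $\tau\le(64\chi)^{-2}$, an accelerated method needs only $O(\chi)$ projections per digit. If $\tau=0$, as at every isolated solution over a semialgebraic set, the error bound is necessary and sufficient for linear convergence of PG. These results strengthen, and in one respect correct, a theorem of Zhao, Zhu and Zhang.
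\end{abstract}

\section{Introduction}\label{sec:intro}
Let $F:\RR^d\to\RR^d$ be continuously differentiable, and let $\setX\subset\RR^d$ be nonempty, closed and convex. We are concerned with the variational inequality problem
\[
\mbox{(VIP)}\qquad\mbox{Find $x^*\in\setX$ such that }\ \ip{F(x^*)}{x-x^*}\ge0,\quad\forall x\in\setX.
\]
We assume that its solution set $\setS$ is nonempty. We assume neither that $F$ is monotone nor that a Minty-type solution exists. The projection onto $\setX$, the normal cone mapping and the indicator function are denoted by $\Pi$, $\NN$ and $\mathcal I_{\setX}$.

For $\lambda>0$, Fukushima's smooth gap function~\cite{F92} is
\begin{equation}\label{eq:gap}
g_\lambda(x):=\max_{y\in\setX}\Big[\ip{F(x)}{x-y}-\frac1{2\lambda}\|x-y\|^2\Big].
\end{equation}
It is continuously differentiable and nonnegative on $\setX$, and its zeros in $\setX$ are the solutions. One can therefore try to solve (VIP) by minimizing $\psi:=g_\lambda+\mathcal I_{\setX}$ with Algorithm~\ref{alg:PG}. A step costs two projections, one value of $F$ and one product with $\nabla F^\top$.

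\begin{algorithm}[h]
\caption{Proximal Gradient (PG) Method on the Gap Function}\label{alg:PG}
{\bf Initialization:} $x^0\in\setX$;
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State $x^{k+1}:=T_\alpha(x^k)$, where $T_\alpha(x):=\Pi\big(x-\alpha\nabla g_\lambda(x)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\psi$ is not convex, PG may stop at a point that does not solve (VIP). The main convergence theorem of Zhao, Zhu and Zhang~\cite[Theorem~2]{ZZZ25} asserts that $\dist(x^k,\setS)$ contracts linearly once $\psi(x^0)$ is small, under three hypotheses. The gradient $\nabla g_\lambda$ is Lipschitz, the set $\setS$ is compact, and $\psi$ satisfies one of three uniform error bounds: the Kurdyka--{\L}ojasiewicz inequality (u-KL), the subdifferential error bound (u-SEB), or quadratic growth (u-HEB).

The first two bounds presuppose that $\psi$ has no spurious stationary points near $\setS$. The third is equivalent to the usual error bound for (VIP), but we shall see that it does not suffice. This paper asks what must be added to it, what rate then results, and whether another method could manage with less.

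\subsection{Error bounds and the asymmetry of the feasible set}
Throughout, we fix a solution $\bar x$ and a number $\ell>0$ with $\ell\ge\|\nabla F(\bar x)\|$.

\begin{definition}[Error bound (EB)]
(VIP) satisfies (EB) at $\bar x$ with constant $\kappa>0$ if
\[
\dist(x,\setS)\le\kappa\dist\big(0,F(x)+\NN(x)\big)\quad\mbox{for all $x\in\setX$ near $\bar x$.}
\]
We then call $\chi:=1+\kappa\ell$ the condition number.
\end{definition}

This is metric subregularity of $F+\NN$. By Proposition~\ref{prop:eb} below, it is equivalent to quadratic growth of $\psi$.

\begin{example}\label{ex:box}
Let $\setX=[0,2]\times[-1,1]$ and $F(x)=(\varphi(x_2)-x_1,0)^\top$, where $\varphi$ is of class $C^2$ and $0\le\varphi\le1$ on $[-1,1]$. The solutions are the feasible points with $x_1\in\{0,\varphi(x_2),2\}$. If $0<x_1<2$, every element of $F(x)+\NN(x)$ has first coordinate $\varphi(x_2)-x_1$. So (EB) holds at every solution with $\kappa=1$. As $\setS$ is compact, (u-HEB) follows. Cutting off $F$ far from $\setX$ makes $\nabla g_\lambda$ globally Lipschitz.

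Fix any $\lambda>0$. For $0<x_1<\varphi(x_2)$ we have
\[
g_\lambda(x)=\varphi(x_2)^2\,\gamma\big(x_1/\varphi(x_2)\big),\qquad
\gamma(a):=\max_{b\ge0}\Big[(1-a)(a-b)-\frac{(a-b)^2}{2\lambda}\Big].
\]
The function $\gamma$ vanishes at $0$ and $1$ and is positive in between, so $\gamma'(a_0)=0$ for some $a_0\in(0,1)$. At $x=(a_0\varphi(t),t)^\top$ with $\varphi(t)>0$ we get
\[
g_\lambda(x)=\gamma(a_0)\varphi(t)^2,\qquad\nabla g_\lambda(x)=\big(0,\,2\gamma(a_0)\varphi(t)\varphi'(t)\big)^\top .
\]
For $\varphi(t)=t^2$, (u-KL) fails as $t\to0$. For $\varphi(t)=t^8\sin^2(1/t)$, PG has fixed points that are not solutions arbitrarily close to the origin, whatever $\lambda$ and $\alpha$ are. Hence \cite[Theorem~2]{ZZZ25} does not hold under (u-HEB). The step that fails there is the passage from (u-HEB) to the other two bounds.
\end{example}

The missing condition is geometric. For $x^*\in\setS$, $u\in\setX$ and $v\in\NN(u)$, put
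\[
\Delta_{x^*}(u,v):=\ip{v}{u-x^*}-\ip{F(x^*)}{u-x^*}.
\]
Both inner products are nonnegative. The first measures how far $x^*$ lies from a supporting hyperplane at $u$, and the second how far $u$ lies from a supporting hyperplane at $x^*$.

\begin{definition}[Asymmetry]
The asymmetry of $\setX$ at $\bar x$ is
\[
\tau:=\limsup\frac{|\Delta_{x^*}(u,v)|}{\ell\|u-x^*\|^2+\ell^{-1}\|v+F(x^*)\|^2},
\]
where $x^*\to\bar x$ in $\setS$, $(u,v)\to(\bar x,-F(\bar x))$ in $\gph\NN$, and $(u,v)\ne(x^*,-F(x^*))$.
\end{definition}

The two inner products add up to $\ip{v+F(x^*)}{u-x^*}$, so $0\le\tau\le1/2$. At an isolated solution, $\tau$ depends only on $\setX$, $\bar x$, $F(\bar x)$ and the scale $\ell$.

\subsection{Existing results}

\paragraph{Gap functions and their error bounds.} The classical theory is presented in~\cite{FP03}. For non-monotone $F$, Li, Meng and Yang~\cite{LMY22} proved the KL inequality for Peng's D-gap function~\cite{P97}, and linear convergence of a descent method, under a restricted form of strong monotonicity. The classes listed in~\cite[Theorem~3]{ZZZ25} are affine problems on polyhedra, problems satisfying a subgradient inequality from~\cite{LMY22}, and restricted strongly monotone problems.

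\paragraph{Quadratic growth and linear convergence.} The link between error bounds and linear convergence of PG is standard for Lipschitz gradients~\cite{LT93,DL18}. Quadratic growth implies the stronger bounds for $C^2$ functions~\cite{RB23}. At an isolated minimizer it does so for semialgebraic functions~\cite{DI15}, and for prox-regular, subdifferentially continuous, twice epi-differentiable functions~\cite{CHNT21,LMY23}. The last two papers use Euler's relation for the second subderivative, and they are the closest precedent for Corollary~\ref{cor:iso} below. Our main identity is a form of Euler's relation for $g_\lambda$ with an exact error term, valid without any second-order differentiability. Charisopoulos and Davis~\cite{CD22} obtained a dimension-free rate, quadratic in the condition number, for Polyak's subgradient method on sharp semismooth problems, and noted that it tolerates small violations of semismoothness. Applied to the natural residual of (VIP), that method uses generalized Jacobians of $\Pi$.

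\paragraph{Lower bounds.} Exponential query lower bounds are known for finding Brouwer fixed points~\cite{HPV89} and for min-max optimization~\cite{BCCH26}. The curvature of $\ell_p$ balls is used in~\cite{APY26} to encode nonlinearity in affine VIs. Those results concern global search. Ours concerns the asymptotic rate from points arbitrarily close to a unique, well-conditioned solution.

\subsection{Main contributions and outline of the paper}

{\rm(i)} {\bf Convergence of PG.} Under (EB) and $\tau\le(8\chi)^{-2}$, PG converges locally at the rate $1-1/(80\chi^2)$. If $\tau=0$, then (EB) is necessary and sufficient for local linear convergence, for every $\lambda>0$ (Theorem~\ref{thm:main}). The first two hypotheses of~\cite[Theorem~2]{ZZZ25} are not needed, and solutions need not be isolated.

{\rm(ii)} {\bf Sharpness of the threshold.} If $(8\chi)^{-2}$ is multiplied by a large absolute constant, then every method that accesses $\setX$ through projections needs exponentially many of them per digit in the worst case (Theorem~\ref{thm:lower}). So, up to that constant, no method with a dimension-free rate tolerates more asymmetry than PG.

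{\rm(iii)} {\bf Acceleration.} If $\tau\le(64\chi)^{-2}$, a randomized method reduces the cost per digit from $O(\chi^2)$ to $O(\chi)$ (Theorem~\ref{thm:acc}). This is the order known for linear systems of equations.

All convergence statements are local. The stated rates do not depend on $d$, but the neighborhoods in which they hold depend on the problem.

Section~\ref{sec:pre} collects basic estimates and compares the error bounds. Section~\ref{sec:main} proves the main identity and the convergence theorem. Section~\ref{sec:classes} identifies classes of problems to which they apply. Sections~\ref{sec:lower} and~\ref{sec:acc} contain the lower bound and the accelerated method.

\section{The Gap Function, Proximal Gradient Steps, and Error Bound Conditions}\label{sec:pre}

In the estimates below, $O(\cdot)$ and $o(\cdot)$ refer to the limit in which the points involved tend to $\bar x$, with the problem and the parameters fixed. For example,
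\[
R(x,x'):=F(x')-F(x)-\nabla F(x)(x'-x)=o(\|x'-x\|).
\]
Replacing $(F,\lambda,\alpha,\kappa)$ by $(F/\ell,\lambda\ell,\alpha\ell,\kappa\ell)$ divides the gap function by $\ell$ and leaves the iterates, $\chi$ and $\tau$ unchanged. We may therefore take $\ell=1$ when convenient. We write $g$ for $g_\lambda$.

\subsection{Basic estimates}
To $x\in\RR^d$ we attach the vectors
\[
y:=\Pi(x-\lambda F(x)),\qquad r:=x-y,\qquad n:=r/\lambda-F(x)\in\NN(y).
\]
At a solution $x^*$ they equal $x^*$, $0$ and $-F(x^*)$. The maximum in~\eqref{eq:gap} is attained at $y$, and by~\cite{F92}
\begin{equation}\label{eq:formulas}
g(x)=\ip{F(x)}{r}-\frac{\|r\|^2}{2\lambda}=-\ip nr+\frac{\|r\|^2}{2\lambda},\qquad
\nabla g(x)=-n+\nabla F(x)^\top r .
\end{equation}
Let $y',r',n'$ be attached to $x'$. Since $y+\lambda n=x-\lambda F(x)$ and $\NN$ is monotone,
\begin{equation}\label{eq:firm}
\|y'-y\|^2+\lambda^2\|n'-n\|^2\le(1+\lambda\ell+o(1))^2\|x'-x\|^2 .
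\end{equation}
The next lemma takes the place of Lipschitz continuity of $\nabla g$. The proofs for this section are in Appendices~\ref{app:gap}--\ref{app:eb}.

\begin{lemma}\label{lem:gap}
For every $\lambda>0$ the following hold.
\begin{itemize}
\item[{\rm(i)}] $\frac1{2\lambda}\|r\|^2\le g(x)\le\frac\lambda2\dist^2(0,F(x)+\NN(x))$ for $x\in\setX$.
\item[{\rm(ii)}] $g(x')\le g(x)+\ip{\nabla g(x)}{x'-x}+\frac{\lambda\ell^2}2\|x'-x\|^2+o(\|r\|^2+\|x'-x\|^2)$.
\item[{\rm(iii)}] $\|\nabla g(x')-\nabla g(x)\|\le L\|x'-x\|+o(\|r\|)$, where $L$ depends only on $\lambda$ and $\ell$.
\item[{\rm(iv)}] Under (EB), $\dist(x,\setS)\le(1+\kappa\ell+\kappa/\lambda+o(1))\|r\|$.
\end{itemize}
In {\rm(ii)--(iv)} the points need not be feasible.
\end{lemma}

\subsection{The proximal gradient step}
For $x\in\setX$ and $\alpha>0$ put
\[
x^+:=T_\alpha(x),\quad s:=x-x^+,\quad m:=\frac s\alpha-\nabla g(x)\in\NN(x^+),\quad
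G(x):=\ip{\nabla g(x)}s-\frac{\|s\|^2}{2\alpha}.
\]
Thus $G(x)$ is the decrease predicted by the PG model. Note that $\partial\psi(x)=\nabla g(x)+\NN(x)$. We call $\alpha$ \emph{admissible} if $0<\alpha<2/(\lambda\ell^2)$.

\begin{lemma}\label{lem:step}
Let $\alpha$ be admissible and $\theta:=\min\{1,2-\alpha\lambda\ell^2\}$. For $x\in\setX$ we have:
\begin{itemize}
\item[{\rm(i)}] $\frac1{2\alpha}\|s\|^2\le G(x)\le\frac\alpha2\dist^2(0,\partial\psi(x))$;
\item[{\rm(ii)}] $G(x)=O(g(x))$ and $g(x^+)\le g(x)-\theta G(x)+o(g(x))$;
\item[{\rm(iii)}] $g(x)\le g(x^+)+O(G(x))+o(g(x))$.
\end{itemize}
\end{lemma}

\subsection{A comparison of the error bounds}
The first four conditions below are pointwise versions of those in~\cite{ZZZ25}.

\begin{definition}
Each of the following is said to hold at $\bar x$ if the inequality is valid for some $\mu>0$ (or some $\beta\in(0,1)$) and all $x\in\setX$ near $\bar x$:
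\[
\begin{array}{llll}
\mbox{\rm(QG)}&\dist^2(x,\setS)\le\mu g(x);\qquad&\mbox{\rm(KL)}&g(x)\le\mu\dist^2(0,\partial\psi(x));\\[2pt]
\mbox{\rm(PGAP)}&g(x)\le\mu G(x);&\mbox{\rm(SEB)}&\dist(x,\setS)\le\mu\dist(0,\partial\psi(x));\\[2pt]
\mbox{\rm(LC)}&g(T_\alpha(x))\le\beta g(x).&&
\end{array}
\]
\end{definition}

\begin{proposition}\label{prop:eb}
For every $\lambda>0$ and every admissible $\alpha$,
\[
\mbox{\rm(LC)}\iff\mbox{\rm(PGAP)}\iff\mbox{\rm(KL)}\iff\mbox{\rm(SEB)}\ \Longrightarrow\ \mbox{\rm(QG)}\iff\mbox{\rm(EB)}.
\]
Under (LC) there is a constant $C$ such that, from every $x^0\in\setX$ near $\bar x$, Algorithm~\ref{alg:PG} converges to a solution $x^\infty$, with $g(x^k)\le\beta^kg(x^0)$ and $\|x^k-x^\infty\|^2\le C\beta^kg(x^0)$.
\end{proposition}

\section{An Identity for the Gap Function and Linear Convergence of PG}\label{sec:main}

We now turn to the implication from (EB) to (LC). If $g$ were quadratic, the trapezoidal rule would compute $g(x)-g(x^*)$ exactly from $\nabla g(x)$ and $\nabla g(x^*)=F(x^*)$. The next lemma shows that the error of this rule is governed by $\Delta_{x^*}$, whatever the Jacobian of $F$ may be.

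\begin{lemma}[Main identity]\label{lem:id}
Let $x^*\in\setS$, $x\in\RR^d$ and $e:=x-x^*$. Then
\begin{equation}\label{eq:id}
\ip{\nabla g(x)+F(x^*)}{e}=2g(x)-\Delta_{x^*}(y,n)+\ip r{R(x,x^*)} .
\end{equation}
If $x\in\setX$ and $w:=e-\alpha(\nabla g(x)-F(x^*))$, then moreover
\begin{gather}
2g(x)=2G(x)+\frac1\alpha\ip sw+\Delta_{x^*}(y,n)-\Delta_{x^*}(x^+,m)-\ip r{R(x,x^*)},\label{eq:idPG}\\
\|x^+-x^*\|^2+\alpha^2\|m+F(x^*)\|^2\le\|w\|^2=O(\|e\|^2).\label{eq:w}
\end{gather}
\end{lemma}
\begin{proof}
We have $\nabla F(x)e=F(x)-F(x^*)+R(x,x^*)$ and $e=r+(y-x^*)$. Hence, by~\eqref{eq:formulas},
\begin{align*}
\ip{\nabla g(x)+F(x^*)}e&=\ip{F(x^*)-n}{r+y-x^*}+\ip r{F(x)-F(x^*)+R(x,x^*)}\\
&=\ip{F(x)}r-\ip nr-\Delta_{x^*}(y,n)+\ip r{R(x,x^*)}.
\end{align*}
Adding the two expressions for $g(x)$ in~\eqref{eq:formulas} gives $\ip{F(x)}r-\ip nr=2g(x)$. This proves~\eqref{eq:id}. Next,
\[
\Delta_{x^*}(x^+,m)=\Big\langle\frac s\alpha-\nabla g(x)-F(x^*),\,e-s\Big\rangle
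=\frac1\alpha\ip sw+2G(x)-\ip{\nabla g(x)+F(x^*)}e,
\]
and inserting~\eqref{eq:id} yields~\eqref{eq:idPG}. Finally, $w=(x^+-x^*)+\alpha(m+F(x^*))$, and the two summands have a nonnegative inner product because $\NN$ is monotone. The estimate $w=O(\|e\|)$ follows from~\eqref{eq:formulas} and~\eqref{eq:firm}.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $\alpha$ be admissible. Suppose that for $x\in\setX$ near $\bar x$ one can choose $x^*\in\setS$ so that $\|x-x^*\|^2=O(g(x))$ and both $\Delta_{x^*}(y,n)$ and $\Delta_{x^*}(x^+,m)$ are $o(g(x))$. Then (LC) holds.
\end{lemma}
\begin{proof}
By~\eqref{eq:idPG}, \eqref{eq:w} and Lemma~\ref{lem:step}(i), $2g(x)\le2G(x)+O\big(\sqrt{G(x)g(x)}\big)+o(g(x))$. This gives (PGAP), and Proposition~\ref{prop:eb} applies.
\end{proof}

\begin{theorem}[Linear convergence of PG on the gap function]\label{thm:main}
Let $F$ be continuously differentiable, $\setX$ closed and convex, and $\bar x\in\setS$.

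{\rm(i)} Suppose that (EB) holds and $\tau\le(8\chi)^{-2}$. Take $\lambda=\alpha=1/\ell$. Then
\[
g_\lambda(T_\alpha(x))\le\Big(1-\frac1{80\chi^2}\Big)g_\lambda(x)\quad\mbox{for all $x\in\setX$ near $\bar x$.}
\]
In particular, Algorithm~\ref{alg:PG} converges linearly to a solution from every $x^0\in\setX$ near $\bar x$.

{\rm(ii)} Suppose that $\tau=0$, and let $\lambda>0$ be arbitrary. For every admissible $\alpha$, the conditions (EB), (QG), (KL), (SEB), (PGAP) and (LC) are equivalent. They hold if and only if, for every sufficiently small $\alpha>0$, there is $\beta\in(0,1)$ such that
\begin{equation}\label{eq:Qlin}
\dist(T_\alpha(x),\setS)\le\beta\dist(x,\setS)\quad\mbox{for all $x\in\setX$ near $\bar x$.}
\end{equation}
\end{theorem}
\begin{proof}
Let $x\in\setX\setminus\setS$, let $x^*$ be a nearest solution, and let $e=x-x^*$. As $x\to\bar x$, we have $x^*\to\bar x$, and both $(y,n)$ and $(x^+,m)$ tend to $(\bar x,-F(\bar x))$. So the definition of $\tau$ applies to these pairs.

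(i) Normalize so that $\ell=\lambda=\alpha=1$. Lemma~\ref{lem:gap}(iv) gives $\|e\|\le(2\chi-1+o(1))\|r\|$. Since
\[
w=e-(F(x)-F(x^*))+(I-\nabla F(x)^\top)r,
\]
we get $\|w\|\le(2+o(1))(\|e\|+\|r\|)\le(4\chi+o(1))\|r\|$. By~\eqref{eq:firm}, \eqref{eq:w} and $\|r\|^2\le2g(x)$,
\[
|\Delta_{x^*}(y,n)|+|\Delta_{x^*}(x^+,m)|\le(\tau+o(1))\big(4\|e\|^2+\|w\|^2\big)\le(64\tau\chi^2+o(1))g(x)\le(1+o(1))g(x).
\]
Also $\|s\|^2\le2G(x)$, so $\ip sw\le(8\chi+o(1))\sqrt{G(x)g(x)}$. Put $t=G(x)/g(x)$, which is bounded by Lemma~\ref{lem:step}(ii). Dividing~\eqref{eq:idPG} by $g(x)$ gives
\[
1\le2t+8\chi\sqrt t+o(1).
\]
Because $2/70+8/\sqrt{70}<1$, this forces $t\ge1/(70\chi^2)$ near $\bar x$. Lemma~\ref{lem:step}(ii) with $\theta=1$ now gives the stated rate.

(ii) Assume (EB), so that $\|e\|^2\le\mu g(x)$ by (QG). Since $\tau=0$, \eqref{eq:firm} and~\eqref{eq:w} show that $\Delta_{x^*}(y,n)$ and $\Delta_{x^*}(x^+,m)$ are $o(\|e\|^2)$. Lemma~\ref{lem:crit} gives (LC), and Proposition~\ref{prop:eb} gives the six-fold equivalence.

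To derive~\eqref{eq:Qlin}, take an admissible $\alpha<\min\{\mu/8,1/(\mu L^2)\}$, and put $e^+=x^+-x^*=O(\|e\|)$. Apply~\eqref{eq:id} at $x^+$ and add $\Delta_{x^*}(x^+,m)$ to both sides. This gives
\[
\ip{\nabla g(x^+)+m}{e^+}=2g(x^+)+o(\|e\|^2).
\]
Since $s=\alpha(\nabla g(x)+m)$, Lemma~\ref{lem:gap}(iii) and (QG) yield
\begin{align*}
\|e\|^2-\|e^+\|^2=\|s\|^2+2\ip s{e^+}
&\ge\|s\|^2+4\alpha g(x^+)-2\alpha L\|s\|\|e^+\|-o(\|e\|^2)\\
&\ge\frac12\|s\|^2+\frac{4\alpha}\mu\dist^2(x^+,\setS)-2\alpha^2L^2\|e^+\|^2-o(\|e\|^2).
\end{align*}
We have $\|e\|\le\|s\|+\dist(x^+,\setS)$ and $4\alpha/\mu\le1/2$. So the first two terms of the last line add up to at least $(2\alpha/\mu)\|e\|^2$, and
\[
(1-2\alpha^2L^2)\|e^+\|^2\le\big(1-2\alpha/\mu+o(1)\big)\|e\|^2 .
\]
As $2\alpha^2L^2<2\alpha/\mu<1$, we obtain~\eqref{eq:Qlin}. Conversely, \eqref{eq:Qlin} and Lemma~\ref{lem:step}(i) give $(1-\beta)\dist(x,\setS)\le\|s\|\le\alpha\dist(0,\partial\psi(x))$, which is (SEB).
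\end{proof}

\begin{remark}
Initialization in a level set, as in~\cite{ZZZ25}, is covered whenever $[\psi\le\nu_0]$ is bounded for some $\nu_0>0$. Suppose that (LC) holds at every solution, with the same $\lambda$ and $\alpha$. Finitely many of the corresponding open neighborhoods cover $\setS$, and $\psi$ is bounded away from zero outside their union. Hence (LC) holds with a single $\beta$ on $[\psi<\nu]$ for some $\nu>0$.
\end{remark}

\section{Identifying Classes of (VIP) on Which the Error Bound Suffices}\label{sec:classes}

\subsection{Sufficient conditions leading to $\tau=0$}
Put $\bar z:=\bar x-F(\bar x)$, so that $\Pi(\bar z)=\bar x$.

\begin{proposition}\label{prop:tau}
We have $\tau=0$ in each of the following cases:

{\rm(i)} $\bar x$ is an isolated solution and $\Pi$ is directionally differentiable at $\bar z$;

{\rm(ii)} $\Pi$ is continuously differentiable near $\bar z$.
\end{proposition}
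\begin{proof}
The function $P(z)=\frac12\|z\|^2-\frac12\dist^2(z,\setX)$ has gradient $\Pi$, and $P(u+v)=\frac12\|u\|^2+\ip uv$ for $v\in\NN(u)$. Put $z=u+v$, $z^*=x^*-F(x^*)$ and $h=z-z^*$. Expanding the inner products gives
\begin{align*}
\Delta_{x^*}(u,v)&=2P(z)-2P(z^*)-\ip{u+x^*}h\\
&=2\int_0^1\big\langle\Pi(z^*+th)-(1-t)\Pi(z^*)-t\Pi(z^*+h),\,h\big\rangle\,dt .
\end{align*}
It suffices to show that the first factor of the integrand is $o(\|h\|)$, uniformly in $t$. In case (ii) this follows from continuity of $\nabla\Pi$. In case (i) we have $z^*=\bar z$. Since $\Pi$ is Lipschitz, $\Pi(\bar z+h)=\Pi(\bar z)+\Pi'(\bar z;h)+o(\|h\|)$, and $\Pi'(\bar z;th)=t\Pi'(\bar z;h)$ completes the proof.
\end{proof}

The projection is directionally differentiable everywhere if $\setX$ is semialgebraic, because a bounded semialgebraic function of one variable has one-sided limits. This includes all sets described by linear, second-order cone and semidefinite constraints. Case (ii) places no restriction on $\setS$. It applies, for example, if the boundary of $\setX$ is a $C^2$ hypersurface and $F(\bar x)\ne0$, where $\setX$ has nonempty interior.

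\begin{corollary}\label{cor:iso}
Let $\lambda>0$ and let $\alpha$ be admissible at the solution under consideration.

{\rm(i)} Suppose that $\Pi$ is directionally differentiable at $\bar z$. Then $\bar x$ is an isolated solution at which (LC) holds if and only if
\begin{equation}\label{eq:test}
\nabla F(\bar x)\Pi'(\bar z;h)+h-\Pi'(\bar z;h)\ne0,\quad\forall h\ne0 .
\end{equation}

{\rm(ii)} Let $\setX$ be any closed convex set. For almost every $q\in\RR^d$, every solution of the problem with mapping $F-q$ is isolated and satisfies $\tau=0$ and (LC).
\end{corollary}
\begin{proof}
(i) The left side of~\eqref{eq:test} is the directional derivative at $\bar z$ of the locally Lipschitz normal map $\Phi(z)=F(\Pi(z))+z-\Pi(z)$, which vanishes at $\bar z$. So~\eqref{eq:test} is equivalent to $\|z-\bar z\|=O(\|\Phi(z)\|)$ near $\bar z$. For $z=u+v$ with $v\in\NN(u)$ we have $\Phi(z)=F(u)+v$, and for $u$ near $\bar x$,
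\[
\|u-\bar x\|\le\|z-\bar z\|\le\|\Phi(z)\|+O(\|u-\bar x\|).
\]
Thus~\eqref{eq:test} is equivalent to $\|u-\bar x\|=O(\dist(0,F(u)+\NN(u)))$. Here only normals with $\|F(u)+v\|\le\|u-\bar x\|$ need checking, and for these $z$ is near $\bar z$. The last estimate says that $\bar x$ is isolated and (EB) holds. Now use Proposition~\ref{prop:tau}(i) and Theorem~\ref{thm:main}(ii).

(ii) We use the standard Sard-type argument. Let $E$ be the set of points where either $\Pi$ is not differentiable, or it is differentiable and $\det\nabla\Phi=0$. By Rademacher's theorem and the area formula~\cite{EG92}, $\Phi(E)$ has measure at most $\int_E|\det\nabla\Phi|=0$. A solution $x$ for $F-q$ satisfies $\Phi(x-F(x)+q)=q$. If $q\notin\Phi(E)$, then $x-F(x)+q\notin E$, so part (i) and Proposition~\ref{prop:tau}(i) apply.
\end{proof}

\subsection{Polyhedral problems with non-isolated solutions}
Lemma~\ref{lem:crit} does not require $x^*$ to be a nearest solution. This freedom covers some problems with $\tau>0$.

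\begin{theorem}\label{thm:poly}
Suppose that $\setX$ is polyhedral, and that $Z:=\{(x,-F(x)):x\in\setS\}$ coincides near $(\bar x,-F(\bar x))$ with a finite union of polyhedra. Then (EB) is equivalent to (LC), for every $\lambda>0$ and every admissible $\alpha$.
\end{theorem}
\begin{proof}
Assume (EB). The graph of $\NN$ is a finite union of polyhedral cells, each the product of a face of $\setX$ with the normal cone along its relative interior. Such normals are orthogonal to the face. So $\Delta_{x^*}(u,v)=0$ whenever $(u,v)$ and $(x^*,-F(x^*))$ share a cell.

Let $x^\circ$ be a solution nearest to $x\in\setX$. By (QG), \eqref{eq:firm} and~\eqref{eq:w}, the points $(x^\circ,-F(x^\circ))$, $(y,n)$ and $(x^+,m)$ lie within $O(\sqrt{g(x)})$ of each other. The first lies in one of the polyhedra $Q_0$ describing $Z$, and the others lie in cells $Q_1$ and $Q_2$. There are finitely many of these closed sets, so for $x$ near $\bar x$ all three contain $(\bar x,-F(\bar x))$.

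Hoffman's bound~\cite{H52} states that the distance to a nonempty intersection of polyhedra is at most a constant times the sum of the distances to them. It provides a point of $Q_0\cap Q_1\cap Q_2$ within $O(\sqrt{g(x)})$ of the three points above. This point has the form $(x^*,-F(x^*))$ with $x^*\in\setS$, and $\Delta_{x^*}(y,n)=\Delta_{x^*}(x^+,m)=0$. Lemma~\ref{lem:crit} gives (LC). The converse is in Proposition~\ref{prop:eb}.
\end{proof}

If $F$ is affine, the hypothesis on $Z$ is automatic, and so is (EB) by Robinson's theorem on polyhedral multifunctions~\cite{R81}. Thus (LC) holds for the affine class of~\cite{ZZZ25}, without compactness of $\setS$. Example~\ref{ex:box} shows that the hypothesis on $Z$ cannot be dropped, even for quadratic $F$.

\section{Sharpness of the Threshold}\label{sec:lower}

A \emph{projection method} is given $F$ and an initial point. It chooses points $z^1,z^2,\ldots$ and receives $u^k=\Pi(z^k)$. Each $z^k$ may be any measurable function of the earlier answers and of a random seed independent of $\setX$. We measure its progress by $\|u^k-\bar x\|$. This loses nothing essential, since any other estimate can be projected, and projecting does not increase its distance to $\bar x$.

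\begin{theorem}[Exponential lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. For every $d\ge3$ and $\chi\ge C$ there are an affine mapping $F$ and a random closed convex set $\setX\subset\RR^d$ such that:

{\rm(i)} (VIP) has a unique solution $\bar x$, at which (EB) holds with condition number $\chi$, and $\tau\le C\chi^{-2}$;

{\rm(ii)} there are points $x_{(i)}\in\setX$ tending to $\bar x$ such that every projection method, started from any $x_{(i)}$, almost surely satisfies
\[
\liminf_{k\to\infty}\|u^k-\bar x\|^{1/k}\ge10^{-1/2^{d-4}} .
\]
\end{theorem}

The proof hides the solution in one of exponentially many disjoint balls, a device that goes back to Nemirovski and Yudin~\cite{NY83}, and repeats this at every scale. The new ingredient is a perturbation of the boundary that changes its slope by the relative amount $\delta\approx1/\chi$, but changes $\Delta_{\bar x}$ only by the relative amount $\delta^2$.

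\begin{proof}
Let $\delta\in(0,1]$, $M:=2^{d-2}$ and $\rho_j:=10^{-j}$. The symbol $\lesssim$ hides absolute constants, which depend on neither $d$ nor $\delta$.

\step{1}{Nested random balls.}
By comparing volumes, the closed ball of radius $2/5$ about the origin of $\RR^{d-2}$ contains $M$ points at mutual distances at least $1/5$. Draw $\omega_0,\omega_1,\ldots$ independently and uniformly from these points, and set
\[
c_0:=0,\qquad c_{j+1}:=c_j+\rho_j\omega_j,\qquad c:=\lim_jc_j .
\]
Then $\|c-c_j\|\le\frac49\rho_j$. For $j\ge1$ let $B_j$ be the open ball with center $c_j$ and radius $\rho_j$. Given $c_j$, the $M$ candidates for $B_{j+1}$ are disjoint and lie within distance $\rho_j/2$ of $c_j$.

Fix a smooth radial function $\eta$ with values in $[0,1]$, equal to $1$ for $\|b\|\le1/2$ and to $0$ for $\|b\|\ge1$, with $\|\nabla\eta\|,\|\nabla^2\eta\|\lesssim1$. Put
\[
\eta_0:\equiv1,\qquad\eta_j(b):=\eta\big((b-c_j)/\rho_j\big)\quad(j\ge1),\qquad\zeta_j:=\eta_j-\eta_{j+1},\qquad\varrho(b):=\min\{1,\|b-c\|\}.
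\]
The $\zeta_j$ are nonnegative and add up to $1$ at every $b\ne c$. On the support of $\zeta_j$,
\begin{equation}\label{eq:supp}
\rho_j/180\le\varrho(b)\le2\rho_j .
\end{equation}
In particular, each $b$ lies in at most three supports.

\step{2}{The problem.}
For $p=(a,b)\in\RR\times\RR^{d-2}$ define
\[
f(p):=\sum_{j\ge0}\delta^2\rho_j^2\arctan\Big(\frac a{\delta\rho_j}\Big)\zeta_j(b).
\]
For $b\ne c$ we differentiate term by term, using~\eqref{eq:supp}, $\|\nabla\zeta_j\|\lesssim\rho_j^{-1}$ and $\|\nabla^2\zeta_j\|\lesssim\rho_j^{-2}$. This gives
\begin{gather}
|f|+|a\,\partial_af|+\varrho\|\nabla_bf\|\lesssim\delta^2\varrho^2,\qquad|\partial_af|\lesssim\delta\varrho,\label{eq:f1}\\
\|\nabla_bf\|\le C_0|a|,\qquad\|\nabla^2f\|\le C_0,\qquad\partial_af\ge\delta\varrho/10\ \mbox{ if }|a|\le\delta\varrho,\label{eq:f2}
\end{gather}
for an absolute constant $C_0$. The first bound in~\eqref{eq:f2} uses $|\arctan t|\le|t|$, and the last uses $\arctan'(t)\ge1/5$ for $|t|\le2$.

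By~\eqref{eq:f1}, $f$ is continuously differentiable, with $f=0$ and $\nabla f=0$ on the line $b=c$. A segment not contained in that line meets it at most once, so $\nabla f$ is $C_0$-Lipschitz. Let $f_j$ be obtained from $f$ by replacing $\eta_{j+1},\eta_{j+2},\ldots$ by $0$. At most four of its terms contribute at any point, so we may take $C_0$ to bound every $\|\nabla^2f_j\|$ as well. Then $h:=f+\frac{C_0}2\|\cdot\|^2$ and $h_j:=f_j+\frac{C_0}2\|\cdot\|^2$ are convex.

Fix a unit vector $\mathbf e\in\{0\}\times\RR^{d-2}$, and define
\[
\setX:=\{(p,t):t\ge h(p)\},\qquad F(p,t):=\big(-C_0p+(C_0+1)a\,\mathbf e,\ 1\big),\qquad\ell:=2C_0+1 .
\]
Let $\setX_j$ be the epigraph of $h_j$, and let $x_{(i)}:=(0,c_i,\frac{C_0}2\|c_i\|^2)\in\setX$.

\step{3}{Statement (i) holds.}
Interior points of $\setX$ have $\NN=\{0\}$ and $\|F\|\ge1$. At a boundary point $x=(p,h(p))$ the normals are $v=\sigma(\nabla h(p),-1)$ with $\sigma\ge0$, and
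\[
F(x)+v=\big(H(p)+(\sigma-1)\nabla h(p),\ 1-\sigma\big),\qquad H(p):=\nabla f(p)+(C_0+1)a\,\mathbf e .
\]
By~\eqref{eq:f2}, the $b$-component of $H$ has norm at least $|a|$. If $|a|\le\delta\varrho$, its $a$-component is at least $\delta\varrho/10$. Hence $\|H(p)\|\ge\max\{|a|,\delta\varrho/10\}$ everywhere. It follows that the only solution is $\bar x=(\bar p,h(\bar p))$ with $\bar p=(0,c)$, and $x_{(i)}\to\bar x$. Near $\bar p$ we have $\|\nabla h\|\lesssim1$, so
\[
\|x-\bar x\|\lesssim\|p-\bar p\|\lesssim\delta^{-1}\|H(p)\|\lesssim\delta^{-1}\|F(x)+v\| .
\]
Thus (EB) holds with $1+\kappa\ell\lesssim1/\delta$.

In the definition of $\tau$, the normals $v$ tend to $-F(\bar x)=(\nabla h(\bar p),-1)$. So only boundary points occur, and $\sigma\to1$. For these,
\begin{align*}
\Delta_{\bar x}(x,v)&=\sigma\big[\ip{\nabla h(p)}{p-\bar p}-h(p)+h(\bar p)\big]-\big[h(p)-h(\bar p)-\ip{\nabla h(\bar p)}{p-\bar p}\big]\\
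&=\ip{\nabla f(p)}{p-\bar p}-2f(p)+o(\|p-\bar p\|^2),
\end{align*}
because the quadratic part of $h$ cancels when $\sigma=1$. By~\eqref{eq:f1}, $\tau\lesssim\delta^2$.

So $1+\kappa\ell\le C_1/\delta$ and $\tau\le C_1\delta^2$ for an absolute $C_1\ge1$. Take $C=C_1^3$ and $\delta=C_1/\chi$, and enlarge $\kappa$ until $1+\kappa\ell=\chi$. This proves (i).

\step{4}{An answer outside $B_{j+1}$ depends only on $c_0,\ldots,c_j$.}
Say that a point of $\RR^d$ \emph{hits} $B_j$ if its $b$-component lies in $B_j$. Whether $(p,t)$ is the projection of a given $z$ onto $\setX$ depends on $h$ only through $h(p)$ and $\nabla h(p)$. These agree with $h_j(p)$ and $\nabla h_j(p)$ when $b\notin B_{j+1}$. Hence the projections of $z$ onto $\setX$ and onto $\setX_j$ either coincide or both hit $B_{j+1}$.

\step{5}{Statement (ii) holds.}
Fix the method, its seed and $i$. Let $k_j\le\infty$ be the first $k$ for which $u^k$ hits $B_j$; this is nondecreasing in $j$. For $j>i$, run the method from $x_{(i)}$ with $\setX_j$ in place of $\setX$, and call the answers $\tilde u^k$. They are determined by $c_0,\ldots,c_j$. By Step~4, the two runs agree for $k<k_{j+1}$, and $k_{j+1}$ is the first time at which $\tilde u^k$ hits $B_{j+1}$. Likewise $k_j$ is the first time at which $\tilde u^k$ hits $B_j$, so $k_j$ is determined by $c_0,\ldots,c_j$.

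The points $\tilde u^k$ with $k_j\le k<k_j+M/2$ hit at most $M/2$ of the $M$ candidates for $B_{j+1}$. Therefore
\[
\Pr\big(k_{j+1}\ge k_j+M/2\mid c_0,\ldots,c_j\big)\ge1/2,
\]
which is also true if $k_j=\infty$. The strong law for bounded martingale differences, applied to the indicators of these events, gives $\liminf_jk_j/j\ge M/4$ almost surely.

Fix $\varepsilon>0$ and put $j=\lceil(1+\varepsilon)4k/M\rceil$. For all large $k$ we then have $k<k_j$, so $\|u^k-\bar x\|\ge\frac59\rho_j$. Take $k$-th roots, let $k\to\infty$ and then $\varepsilon\to0$, and note that $M/4=2^{d-4}$.
\end{proof}

\begin{remark}
These problems have a globally Lipschitz $\nabla g_\lambda$, a compact solution set and quadratic growth. So changing the algorithm cannot produce a dimension-free rate under those three hypotheses. The statement is about the worst case: particular problems above the threshold may be easy, as in Theorem~\ref{thm:poly}.
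\end{remark}

\section{An Accelerated Method}\label{sec:acc}

In this section $\ell=1$. We use the D-gap function $D:=g_1-g_{1/2}$ of~\cite{P97}, for which the term $\ip{F(x^*)}e$ in~\eqref{eq:id} cancels. Subscripts on $y$, $r$ and $n$ indicate the value of $\lambda$. Testing the maximum that defines $g_1$ with $y_{1/2}$ gives $D(x)\ge\frac12\|r_{1/2}\|^2$. So $D\ge0$ on $\RR^d$, and its zeros are the solutions. Under (EB), Lemma~\ref{lem:gap}(iv) gives
\begin{equation}\label{eq:DQG}
\dist^2(x,\setS)\le18\chi^2D(x)\quad\mbox{for all $x\in\RR^d$ near $\bar x$.}
\end{equation}

Algorithm~\ref{alg:acc} uses the random extrapolation of the continuized Nesterov method of Even et al.~\cite{E21}, which Wang and Wibisono~\cite{WW23} extended to quasar-convex functions. What we add is that~\eqref{eq:id} makes this technique available for non-monotone (VIP). The iterates need not be feasible.

\begin{algorithm}[h]
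\caption{One Round of the Accelerated Method on the D-Gap Function}\label{alg:acc}
{\bf Initialization:} $p_0=z_0=x$, $\gamma=10\chi$, $K=\lceil44\chi\rceil$, $\rho=5\chi\sqrt{D(x)}$, $B=\{z:\|z-x\|\le\rho\}$;
\begin{algorithmic}[1]
\For{$i=0,\ldots,K-1$}
\State Draw $t_i$ from the exponential law with mean $1/\gamma$, and set $u_i:=z_i+\exp(-t_i)(p_i-z_i)$.
\State Set $p_{i+1}:=u_i-\frac19\nabla D(u_i)$ and $z_{i+1}:=\operatorname{Proj}_B\big(z_i-\frac\gamma9\nabla D(u_i)\big)$.
\EndFor
\State Return a point $x'$ with the least value of $D$ among $u_0,\ldots,u_{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
Suppose that (EB) holds and $\tau\le(64\chi)^{-2}$. For every $x\in\RR^d$ near $\bar x$, Algorithm~\ref{alg:acc} uses $2\lceil44\chi\rceil$ projections onto $\setX$ and returns $x'$ with
\[
\EE D(x')\le\tfrac12D(x),\qquad\|x'-x\|\le20\chi\sqrt{D(x)} .
\]
If rounds are repeated from $x^0$, then with probability tending to $1$ as $x^0\to\bar x$, their outputs $x^k$ converge to a solution and $\limsup_kD(x^k)^{1/k}\le1/2$.
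\end{theorem}
\begin{proof}
We may assume $D(x)>0$. By~\eqref{eq:DQG}, $B$ contains a solution $x^*$. All $o(\cdot)$ terms below are uniform in the random draws.

\step{1}{Two inequalities for $D$.}
Subtract the identities~\eqref{eq:id} for $\lambda=1$ and $\lambda=1/2$ at a point $u$ near $\bar x$. By~\eqref{eq:firm}, the two denominators in the definition of $\tau$ are at most $(4+o(1))\|u-x^*\|^2$ and $(9+o(1))\|u-x^*\|^2$. Hence
\begin{equation}\label{eq:D1}
\ip{\nabla D(u)}{u-x^*}\ge2D(u)-(13\tau+o(1))\|u-x^*\|^2 .
\end{equation}
Next, $\nabla D=n_{1/2}-n_1+\nabla F^\top(y_{1/2}-y_1)$. By~\eqref{eq:firm}, the maps $n_{1/2}$, $n_1$, $y_{1/2}$, $y_1$ have local Lipschitz constants $3$, $2$, $3/2$, $2$, up to $o(1)$. So $\nabla D(u)=O(\|u-x^*\|)$ and $\|\nabla D(u')-\nabla D(u)\|\le9\|u'-u\|+o(\|u-x^*\|)$. Integrating gives
\begin{equation}\label{eq:D2}
0\le D\big(u-\tfrac19\nabla D(u)\big)\le D(u)-\tfrac1{18}\|\nabla D(u)\|^2+o(\|u-x^*\|^2).
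\end{equation}

\step{2}{The iterates stay close.}
By~\eqref{eq:D2}, $\|\nabla D(u_i)\|^2\le18D(u_i)+o(\|u_i-x^*\|^2)$. Expanding the square and using~\eqref{eq:D1}, we find
\[
\|p_{i+1}-x^*\|^2\le(1+3\tau+o(1))\|u_i-x^*\|^2 .
\]
Moreover $\|z_i-x^*\|\le2\rho$, and $u_i$ lies between $p_i$ and $z_i$. Since $3\tau K<1/30$, induction gives $\|u_i-x^*\|^2\le4\rho^2(1+3\tau+o(1))^i\le5\rho^2$ for $i<K$. In particular $\|x'-x\|\le4\rho$.

\step{3}{A potential function.}
Let $V_i:=\gamma D(p_i)+\frac9{2\gamma}\|z_i-x^*\|^2$, so that $V_0\le22\chi D(x)$. We use~\eqref{eq:D2} and the nonexpansiveness of $\operatorname{Proj}_B$. The terms in $\|\nabla D(u_i)\|^2$ cancel, leaving
\[
V_{i+1}-V_i\le\Big[\gamma\big(D(u_i)-D(p_i)\big)-\ip{\nabla D(u_i)}{z_i-u_i}\Big]-\ip{\nabla D(u_i)}{u_i-x^*}+o(\rho^2).
\]
Given $p_i$ and $z_i$, put $\phi(t)=D(z_i+\exp(-t)(p_i-z_i))$. The bracket equals $\gamma(\phi(t_i)-\phi(0))-\phi'(t_i)$, and integration by parts shows that its conditional mean is zero. Summing over $i$ and using~\eqref{eq:D1} and Step~2,
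\[
\EE D(x')\le\frac1K\sum_{i<K}\EE D(u_i)\le\frac{V_0}{2K}+\frac52(13\tau+o(1))\rho^2\le\Big(\frac14+\frac15+o(1)\Big)D(x).
\]
This proves the statement about one round.

\step{4}{Repeated rounds.}
Let $U$ be a ball about $\bar x$ on which that statement holds, and let $J$ be the first $k$ with $x^k\notin U$. Then $\EE[D(x^k)\mathbf 1_{k<J}]\le2^{-k}D(x^0)$. By Jensen's inequality,
\[
\EE\sum_{k<J}\|x^{k+1}-x^k\|\le20\chi\sqrt{D(x^0)}\sum_{k\ge0}2^{-k/2}\le70\chi\sqrt{D(x^0)} .
\]
Markov's inequality shows that $\Pr(J=\infty)\to1$ as $x^0\to\bar x$. Almost surely on this event, the sequence has finite length, and the Borel--Cantelli lemma gives the stated rate. Its limit is a zero of $D$.
\end{proof}

\begin{remark}
For $\setX=\RR^d$ and $F(x)=Ax-b$ with $A$ invertible, we have $\tau=0$, and $\chi-1$ can be taken to be the condition number of $A$. Here PG is gradient descent on a multiple of $\|Ax-b\|^2$, and the order $\chi^2$ in Theorem~\ref{thm:main} is attained. The order $\chi$ in Theorem~\ref{thm:acc} is that of the classical lower bound, in high dimension, for deterministic methods that use products with $A$ and $A^\top$~\cite{N92}.
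\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
Let $v\in\NN(u)$ and $x'\in\RR^d$. For all $z\in\setX$ we have $\ip{F(x')}{x'-z}\le\ip{F(x')+v}{x'-z}+\ip v{u-x'}$. Subtracting $\frac1{2\lambda}\|x'-z\|^2$ and maximizing over $z$ gives
\begin{equation}\label{eq:dual}
g(x')\le\ip v{u-x'}+\frac\lambda2\|F(x')+v\|^2 .
\end{equation}

(i) For $x\in\setX$ we have $\ip nr\le0$, so~\eqref{eq:formulas} gives the lower bound. The upper bound is~\eqref{eq:dual} with $u=x'=x$.

(ii) Take $(u,v)=(y,n)$ in~\eqref{eq:dual}. Since $F(x')+n=r/\lambda+F(x')-F(x)$, we obtain
\[
g(x')\le g(x)+\ip{\nabla g(x)}{x'-x}+\ip r{R(x,x')}+\frac\lambda2\|F(x')-F(x)\|^2,
\]
which implies the claim.

(iii) Write $\nabla g(x')-\nabla g(x)=-(n'-n)+\nabla F(x')^\top(r'-r)+(\nabla F(x')-\nabla F(x))^\top r$, and use~\eqref{eq:firm} and the continuity of $\nabla F$.

(iv) By (EB) at $y$, $\dist(x,\setS)\le\|r\|+\kappa\|F(y)+n\|$. Also $F(y)+n=F(y)-F(x)+r/\lambda$ has norm at most $(\ell+1/\lambda+o(1))\|r\|$. \qed

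\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
(i) Since $\ip ms\le0$, we have $\ip{\nabla g(x)}s\ge\|s\|^2/\alpha$, which is the lower bound. For $\xi\in\partial\psi(x)$ we have $\ip{\nabla g(x)}s\le\ip\xi s$. So $G(x)\le\ip\xi s-\frac1{2\alpha}\|s\|^2\le\frac\alpha2\|\xi\|^2$.

(ii) By Lemma~\ref{lem:gap}(i), (ii) and part (i),
\[
g(x^+)\le g(x)-G(x)+(\alpha\lambda\ell^2-1)\frac{\|s\|^2}{2\alpha}+o(g(x)+G(x))\le g(x)-\theta G(x)+o(g(x)+G(x)).
\]
As $g(x^+)\ge0$ and $\theta>0$, we get $G(x)=O(g(x))$. The error term is therefore $o(g(x))$.

(iii) Integrating Lemma~\ref{lem:gap}(iii) from $x$ to $x^+$ gives
\[
g(x)\le g(x^+)+\ip{\nabla g(x)}s+\frac L2\|s\|^2+o(\|r\|\|s\|).
\]
By part (i), $\ip{\nabla g(x)}s\le2G(x)$ and $\|s\|^2\le2\alpha G(x)$. By part (ii), $\|r\|\|s\|=O(g(x))$. \qed

\section{Proof of Proposition~\ref{prop:eb}}\label{app:eb}
{\bf (QG)$\Leftrightarrow$(EB):} This follows from Lemma~\ref{lem:gap}(i) and (iv).

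{\bf (LC)$\Leftrightarrow$(PGAP)$\Rightarrow$(KL):} The equivalence follows from Lemma~\ref{lem:step}(ii) and (iii), and the implication from Lemma~\ref{lem:step}(i).

{\bf (KL)$\Rightarrow$(PGAP):} The vector $\nabla g(x^+)+m=s/\alpha+\nabla g(x^+)-\nabla g(x)$ lies in $\partial\psi(x^+)$ and has norm $O(\|s\|)+o(\|r\|)$. So (KL) gives $g(x^+)\le O(G(x))+o(g(x))$. Combine this with Lemma~\ref{lem:step}(iii).

{\bf (LC)$\Rightarrow$ convergence and (QG):} On some ball about $\bar x$, both (LC) and $\|s\|\le C'\sqrt{g(x)}$ hold. While the iterates stay in this ball, the steps from index $k$ on have total length at most $C'\sqrt{\beta^kg(x^0)}/(1-\sqrt\beta)$. If $x^0$ is close enough to $\bar x$, they therefore never leave it, and they converge at the stated rate to a zero of $g$ in $\setX$. The case $k=0$ is (QG).

{\bf (KL)$\Leftrightarrow$(SEB):} We have shown that (KL) implies (QG), and together they give (SEB). Conversely, let $x^*$ be a solution nearest to $x$, let $e=x-x^*$, and let $\xi\in\partial\psi(x)$. Integrating Lemma~\ref{lem:gap}(iii) from $x$ to $x^*$, and using $r=O(\|e\|)$, we get
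\[
g(x)\le\ip{\nabla g(x)}e+O(\|e\|^2)\le\ip\xi e+O(\|e\|^2).
\]
Under (SEB) the right side is $O(\|\xi\|^2)$. \qed

\begin{thebibliography}{99}\small
\bibitem{APY26} I.~Anagnostides, I.~Panageas and J.~Yan. On the role of geometry in solving variational inequalities. arXiv:2611.04151, 2026.
\bibitem{BCCH26} M.~Bernasconi, M.~Castiglioni, A.~Celli and A.~Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{CD22} V.~Charisopoulos and D.~Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.
\bibitem{CHNT21} N.~H. Chieu, L.~V. Hien, T.~T.~A. Nghia and H.~A. Tuan. Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{DI15} D.~Drusvyatskiy and A.~D. Ioffe. Quadratic growth and critical point stability of semi-algebraic functions. \emph{Math. Program.} 153, 2015.
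\bibitem{DL18} D.~Drusvyatskiy and A.~S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43, 2018.
\bibitem{EG92} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{E21} M.~Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. \emph{NeurIPS}, 2021.
\bibitem{FP03} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{F92} M.~Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. \emph{Math. Program.} 53, 1992.
\bibitem{HPV89} M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.
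\bibitem{H52} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{LMY22} M.~H. Li, K.~W. Meng and X.~Q. Yang. Kurdyka--{\L}ojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. \emph{J. Global Optim.}, 2025; arXiv:2212.02759.
\bibitem{LMY23} M.~H. Li, K.~W. Meng and X.~Q. Yang. Variational analysis of Kurdyka--{\L}ojasiewicz property, exponent and modulus. arXiv:2308.15760, 2023.
\bibitem{LT93} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46, 1993.
\bibitem{N92} A.~S. Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
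\bibitem{P97} J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. \emph{Math. Program.} 78, 1997.
\bibitem{RB23} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
\bibitem{R81} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Stud.} 14, 1981.
\bibitem{WW23} J.-K. Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR}, 2023.
\bibitem{ZZZ25} L.~Zhao, D.~Zhu and S.~Zhang. New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions. arXiv:2510.12105, 2025.
\end{thebibliography}

\end{document}
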